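# The exact extrapolation threshold of the block proximal iteratively reweighted algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the extrapolation parameter can be in the block proximal iteratively reweighted algorithm of Zhang and Yang. Let the loss have curvature between $-\nu L$ and $L$ in each block, where $0\le\nu\le1$, and let the stepsize be $a/L$, where $0<a<2$. We give an explicit threshold $\beta_*(a,\nu)$, made of three algebraic arcs.

Below the threshold, the iterates converge for every essentially cyclic order, provided the loss has a locally Lipschitz gradient and the objective is coercive with the Kurdyka–Łojasiewicz (KL) property. No monotonicity condition is needed. For every constant parameter in $(\beta_*,1]$, we construct a semialgebraic loss on which the objective never increases and the iterates enter a cycle of nonstationary points. For $a\le1$, two blocks suffice and the cycle attracts an open set of initial points. On the middle arc, the number of blocks depends on the parameters.

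For $\nu=1$ and the stepsize $1/(2L)$, the threshold is $(\sqrt7-1)/2\approx0.823$, in place of the bound $1/6$ used by Zhang and Yang. For their $\ell_p$ algorithm we prove convergence below the same threshold and, when $a\le1$, failure above it.

**Keywords:** Block coordinate update; Extrapolation; Sharp threshold; Periodic orbit

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x_{s_1},\dots,x_{s_m})+\lambda\sum_{j=1}^n h(g(x_j)),\qquad\lambda>0,\tag{1.1}$$

where the blocks $s_1,\dots,s_m$ partition $\{1,\dots,n\}$ and the data satisfy the following conditions.

**Assumption 1.**

1. $f$ is differentiable and $\nabla f$ is locally Lipschitz.
2. $g:\mathbb R\to\mathbb R_+$ is convex.
3. $h:\operatorname{Im}(g)\to\mathbb R_+$ is concave, and $h'$ is positive and Lipschitz.
4. $F$ is coercive.

With $g=|\cdot|$, the model covers the logarithmic penalty and the smoothed $\ell_p$ penalty. Lu et al. [6] solved it by linearizing $f$ and $h$ at each step, and Sun et al. [8] proved that these iterates converge under the KL property. Extrapolation was brought into reweighted $\ell_1$ methods by Yu and Pong [15] and by Wang et al. [10].

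For block updates, write the stepsize as $a/L$ and the extrapolation parameter as $\beta$. Xu and Yin allowed $\beta<1$ for block convex problems with $a=1$ [12]. For nonconvex problems they allowed $\beta<\frac{1-a}{2(1+a)}$ [13]. The conditions of Pock and Sabach [7] for convex regularizers, with their two inertial parameters set equal, give $\beta<\frac{2-a}{2(1+a)}$. Further sufficient conditions appear in [4]. For one block, a convex regularizer, $a=1$ and curvature in $[-\nu L,L]$, Wen et al. [11] reached $\beta<(1+\nu)^{-1/2}$. Another approach, taken for example in [14], accepts an inertial step only after a test that yields sufficient decrease.

Zhang and Yang [16] combined reweighting, block updates and extrapolation in the BPIREe algorithm. They prove convergence under the bound of [13], which is $\beta<1/6$ for their choice $a=1/2$. They also require that the objective never increase. In their experiments, much larger parameters are used, and a step is repeated without extrapolation only if it increases the objective. Two questions follow. What is the largest safe parameter, and does monotonicity make larger ones safe?

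We answer both. For $\nu\in[0,1]$, let $a_\nu$ be the positive root of $a^2=2+\nu a(2-a)$, so that $a_0=\sqrt2$ and $a_1=(1+\sqrt5)/2$. Define

$$\beta_*(a,\nu)=\begin{cases}\dfrac{a-1+\sqrt{1+\nu a(2-a)}}{(1+\nu)a},&0<a\le1,\\[2ex]\dfrac{\sqrt{3-2a+\nu a(2-a)}}{2-(1-\nu)a},&1<a\le a_\nu,\\[2ex]\dfrac{2-a}{2(a-1)},&a_\nu<a<2.\end{cases}\tag{1.2}$$

Under Assumption 1, an essentially cyclic order and the KL property, the algorithm converges below $\beta_*$ without monotonicity (Theorem 3.3). For each $\beta\in(\beta_*,1]$ it can cycle even with monotonicity (Theorem 5.3). This happens for every penalty $h(|\cdot|)$ with $h$ as in Assumption 1 and of class $C^2$ on $(0,\infty)$. The threshold is a worst case over all block partitions.

Two parts of this picture are close to known facts. For $a\le1$, the sufficiency proof is the argument of [11] with a general stepsize. Necessity on the last arc is the classical stability limit for a quadratic. To our knowledge, the new parts are sufficiency up to $\beta_*$ for $a>1$, which rests on a three-point inequality, and necessity on the first two arcs.

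Cycles were used to refute convergence of the heavy-ball method by Lessard et al. [5]. We take the idea of placing them on regular polygons from Goujaud et al. [3]. Here the cycle must also respect global block curvature bounds, start from rest, and keep the objective monotone.

Section 2 contains two auxiliary inequalities. Section 3 proves convergence below the threshold, and Section 4 extends it to $\ell_p$ regularization. Section 5 constructs the cycles, and Section 6 concludes.

**Notations.** We write $\nabla_if$ for the gradient in block $s_i$ and $\partial F$ for the limiting subdifferential. A point $x$ is stationary if $0\in\partial F(x)$. The letter $C$ denotes a positive constant that may change between lines. The plane is identified with $\mathbb C$, with its real inner product.

## 2. Preliminaries

**Definition 2.1.** A continuous function $F$ has the *KL property* at $\bar x$ if there is a continuous concave $\varphi:[0,\xi)\to\mathbb R_+$, of class $C^1$ on $(0,\xi)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

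$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$

for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\xi$. It has *exponent* $\theta\in[0,1)$ if one can take $\varphi(t)=ct^{1-\theta}$.

The property holds automatically at nonstationary points. If it holds at each point of a compact set on which $F$ is constant, a single $\varphi$ works on a neighborhood of that set [2, Lemma 6].

A function $\phi$ has *curvature in* $[l_1,l_2]$ if $\phi-\frac{l_1}2\|\cdot\|^2$ and $\frac{l_2}2\|\cdot\|^2-\phi$ are convex. Equivalently, $\phi-\frac{l_1+l_2}4\|\cdot\|^2$ has a $\frac{l_2-l_1}2$-Lipschitz gradient.

**Lemma 2.2.** *Let $\nabla\phi$ be $R$-Lipschitz. For all points $x,x^+,\hat x$ and all $t\ge1$,*

$$\phi(x^+)-\phi(x)-\langle\nabla\phi(\hat x),x^+-x\rangle\le R\left(\frac t4\|x^+-x\|^2+\frac1t\Big\|\frac{x+x^+}2-\hat x\Big\|^2\right).$$

*Proof.* We may assume $R=1$, $\hat x=0$ and $\nabla\phi(0)=0$. We use the interpolation inequality [9]

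$$\phi(y')-\phi(y)\le\tfrac12\langle\nabla\phi(y)+\nabla\phi(y'),y'-y\rangle+\tfrac14\|y'-y\|^2-\tfrac14\|\nabla\phi(y')-\nabla\phi(y)\|^2 .$$

Write $x^+=q+\delta$, $x=q-\delta$, $\nabla\phi(x^+)=U+V$, $\nabla\phi(x)=U-V$ and $D=\phi(x^+)-\phi(x)$. Applying the inequality directly from $x$ to $x^+$, and then along $x\to0\to x^+$, gives

$$D\le2\langle U,\delta\rangle+\|\delta\|^2-\|V\|^2,$$

$$2D\le2\langle U,\delta\rangle+2\langle V,q\rangle+\|q\|^2+\|\delta\|^2-\|U\|^2-\|V\|^2 .$$

Multiply the first by $t-1$ and add the second:

$$\begin{aligned}(t+1)D&\le\big(2t\langle U,\delta\rangle-\|U\|^2\big)+\big(2\langle V,q\rangle-t\|V\|^2\big)+t\|\delta\|^2+\|q\|^2\\&\le(t+1)\big(t\|\delta\|^2+\|q\|^2/t\big).\qquad\square\end{aligned}$$

The next lemma is the usual logarithmic cutoff. It joins two functions with an arbitrarily small loss in curvature.

**Lemma 2.3.** *Let $U,V$ be $C^2$ functions with bounded Hessians, and let $\eta>0$. Given any ball, there is a smooth, compactly supported $\chi$ with values in $[0,1]$, equal to $1$ on that ball, such that*

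$$\big\|\nabla^2\big(\chi U+(1-\chi)V\big)-\chi\nabla^2U-(1-\chi)\nabla^2V\big\|\le\eta .$$

*If $U-V$ and its gradient vanish at $y_0$, one can instead take $\chi=1$ near $y_0$, with support in any prescribed neighborhood of $y_0$.*

*Proof.* Put $\chi(y)=\chi_0\big(\epsilon\log(\|y-y_0\|/\rho)\big)$, where $\chi_0$ is a smooth function decreasing from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Then $\|\nabla^j\chi\|\le C\epsilon\|y-y_0\|^{-j}$ for $j=1,2$.

In the first case, take $y_0=0$ and $\rho\ge1$ large. In both cases, $|U-V|\le C\|y-y_0\|^2$ and $\|\nabla(U-V)\|\le C\|y-y_0\|$ wherever $\chi$ varies. The error is therefore at most $C\epsilon$, with $C$ independent of $\rho$. Choose $\epsilon$ small and, in the second case, then choose $\rho$ small. $\square$

## 3. Block Proximal Iteratively Reweighted Algorithm below the Threshold

We first recall the method. Let $i=i_k$ be the block selected at iteration $k$, and let $k^-$ be the previous iteration at which it was selected. Put $d^k=x^k_{s_i}-x^{k-1}_{s_i}$. At the first update of a block, put $d^{k^-}=0$ and $L_{k^-}=L_k$.

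**Algorithm 1 (BPIREe [16]).** Choose $x^0$. For $k=1,2,\dots$:

1. Select $i=i_k$ and set $w_j^{k-1}=\lambda h'(g(x_j^{k-1}))$.
2. Obtain $\hat x^k$ from $x^{k-1}$ by adding $\beta_kd^{k^-}$ to block $s_i$.
3. Keep the other blocks and set

$$x^k_{s_i}=\arg\min_y\Big\{\langle\nabla_if(\hat x^k),y\rangle+\frac1{2\alpha_k}\|y-\hat x^k_{s_i}\|^2+\sum_{j\in s_i}w_j^{k-1}g(y_j)\Big\}.\tag{3.1}$$

**Assumption 2.** There are $a\in(0,2)$, $\nu\in[0,1]$, $\bar\beta\ge0$ and $0<\underline L\le\overline L$ with the following property. At iteration $k$, the loss as a function of block $s_{i_k}$ has curvature in $[-\nu L_k,L_k]$, where $L_k\in[\underline L,\overline L]$, and

$$\alpha_k=\frac a{L_k},\qquad0\le\beta_k\le\bar\beta\sqrt{L_{k^-}/L_k}.$$

**Assumption 3.** Any $T$ consecutive iterations select every block, for a fixed $T$.

The case $\nu=1$ says only that the block gradient is $L_k$-Lipschitz. The case $\nu=0$ adds block convexity. From now on we write $\beta_*=\beta_*(a,\nu)$ and

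$$r=\frac{(1+\nu)a}2,\qquad\sigma=1-\frac{(1-\nu)a}2>0,\qquad\text{so that }r-\sigma=a-1 .$$

**Lemma 3.1.** *Under Assumptions 1 and 2, there is $A=A(a,\nu)>0$ such that*

$$F(x^k)-F(x^{k-1})\le AL_k\big(\beta_k^2\|d^{k^-}\|^2-\beta_*^2\|d^k\|^2\big).\tag{3.2}$$

*Proof.* Write $\alpha=\alpha_k$, $d=d^k$, $u=\beta_kd^{k^-}$ and $q=d/2-u$. By concavity of $h$, convexity of $g$ and optimality in (3.1), the penalty changes by at most

$$\sum_{j\in s_i}w_j^{k-1}\big(g(x_j^k)-g(x_j^{k-1})\big)\le-\big\langle\nabla_if(\hat x^k)+\alpha^{-1}(d-u),\,d\big\rangle .$$

In the selected block, $\alpha f$ is the sum of $\frac{1-\sigma}2\|\cdot\|^2$ and a function with $r$-Lipschitz gradient. Lemma 2.2 therefore gives, for every $t\ge1$,

$$\begin{aligned}\alpha\big(F(x^k)-F(x^{k-1})\big)&\le-\langle d-u,d\rangle+(1-\sigma)\langle q,d\rangle+r\Big(\frac t4\|d\|^2+\frac1t\|q\|^2\Big)\\&=\Big[\frac r4\Big(t+\frac1t\Big)-\frac{1+\sigma}2\Big]\|d\|^2+\Big(\sigma-\frac rt\Big)\langle d,u\rangle+\frac rt\|u\|^2 .\end{aligned}\tag{3.3}$$

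We claim that some $t\ge1$ satisfies

$$\Gamma:=\frac r4\Big(t+\frac1t\Big)-\frac{1+\sigma}2+\Big|\sigma-\frac rt\Big|\beta_*+\frac rt\beta_*^2=0 .$$

- If $a\le1$, take $t=1$. Then $2\Gamma=(1+\nu)a\beta_*^2+2(1-a)\beta_*-(2-a)=0$.
- If $1<a\le a_\nu$, take $t=r/\sigma$. Then $4\sigma\Gamma=4\sigma^2\beta_*^2-(\sigma^2+2\sigma-r^2)$. This vanishes because $\sigma^2+2\sigma-r^2=3-2a+\nu a(2-a)$.
- If $a>a_\nu$, take $t=1/(a-1)=1+2\beta_*$. The condition $a>a_\nu$ is equivalent to $r/t>\sigma$. Hence $2\Gamma=(r-\sigma)t-1=0$.

Now insert $|\langle d,u\rangle|\le\frac{\beta_*}2\|d\|^2+\frac1{2\beta_*}\|u\|^2$ into (3.3). Since $\Gamma=0$, the right side is at most

$$\Big(\frac rt+\frac{|\sigma-r/t|}{2\beta_*}\Big)\big(\|u\|^2-\beta_*^2\|d\|^2\big).\qquad\square$$

**Remark 1.** The table compares $\beta_*$ with the general nonconvex bound of [13, 16].

| $a$ | $1/2$ | $1$ | $4/3$ | $3/2$ | $7/4$ |
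|---|---|---|---|---|---|
| bound of [13, 16] | $1/6$ | none | none | none | none |
| $\beta_*(a,1)$ | $(\sqrt7-1)/2$ | $1/\sqrt2$ | $\sqrt{11}/6$ | $\sqrt3/4$ | $1/6$ |
| $\beta_*(a,0)$ | $1$ | $1$ | $\sqrt3/2$ | $1/2$ | $1/6$ |

For $\nu=0$ and $a\le1$, the threshold equals the cap $\beta_k\le1$ imposed in [16].

Suppose $\bar\beta<\beta_*$, and define

$$E_k=F(x^k)+\frac{A(\bar\beta^2+\beta_*^2)}2\sum_{i=1}^mL_{k(i)}\|d^{k(i)}\|^2 .$$

Here $k(i)\le k$ is the latest update of block $i$, and the term is zero if there is none. By (3.2),

$$E_{k-1}-E_k\ge\frac{A\underline L(\beta_*^2-\bar\beta^2)}2\big(\|d^k\|^2+\|d^{k^-}\|^2\big).\tag{3.4}$$

Call the iterations $(l-1)T<k\le lT$ the $l$th *window*, and put $D_l=(E_{(l-1)T}-E_{lT})^{1/2}$.

**Lemma 3.2.** *Under Assumptions 1–3 with $\bar\beta<\beta_*$, the iterates are bounded, $\sum_lD_l^2<\infty$, and*

$$\begin{gathered}\sum_{k=(l-1)T+1}^{lT}\|d^k\|\le CD_l,\qquad0\le E_{lT}-F(x^{lT})\le CD_l^2,\\\operatorname{dist}(0,\partial F(x^{lT}))\le CD_l .\end{gathered}\tag{3.5}$$

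*Proof.* We have $F(x^k)\le E_k\le E_0$. Coercivity gives boundedness and $\sum D_l^2<\infty$. Every block is updated in every window, so the first two estimates follow from (3.4).

Let $k$ be the last update of block $i$ in window $l$. There are $\xi_j\in\partial g(x_j^k)$ such that

$$\nabla_if(\hat x^k)+\alpha_k^{-1}(d^k-\beta_kd^{k^-})+(w_j^{k-1}\xi_j)_{j\in s_i}=0 .$$

Since $h'>0$, the vectors $\nabla_if(x^{lT})+(w_j^k\xi_j)_{j\in s_i}$, $i=1,\dots,m$, form a Fréchet subgradient of $F$ at $x^{lT}$. The maps $\nabla f$, $g$ and $h'\circ g$ are Lipschitz on bounded sets. Subtracting the displayed identity therefore bounds the $i$th vector by

$$C\big(\|x^{lT}-x^k\|+\|d^k\|+\|d^{k^-}\|\big)\le CD_l .\qquad\square$$

**Theorem 3.3.** *Let Assumptions 1–3 hold with $\bar\beta<\beta_*(a,\nu)$. Then every limit point of Algorithm 1 is stationary. If $F$ has the KL property at the limit points, then $\sum_k\|d^k\|<\infty$ and $x^k$ converges to a point $x^*$. If $F$ has exponent $\theta$ at $x^*$, then:*

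1. *for $\theta\le\frac12$, $\|x^k-x^*\|=O(\rho^k)$ with some $\rho<1$;*
2. *for $\theta>\frac12$, $\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* We follow the usual KL argument [1, 2], using only boundedness, continuity of $F$ and (3.5). Since $D_l\to0$, the limit points are stationary and $F$ equals $E_\infty=\lim E_k$ on them.

Put $\Delta_l=E_{lT}-E_\infty$. If some $\Delta_l=0$, the sequence is eventually constant. Otherwise, for each large $l$, either $\Delta_l\le CD_l^2$ or $F(x^{lT})-E_\infty\ge\Delta_l/2$. In the second case the uniform KL inequality gives $C\varphi'(\Delta_l/2)D_l\ge1$. So in both cases the concave function $\Psi(t)=\varphi(t/2)+\sqrt t$ satisfies

$$C\Psi'(\Delta_l)D_l\ge1 .\tag{3.6}$$

It follows that $D_{l+1}^2\le CD_l\big(\Psi(\Delta_l)-\Psi(\Delta_{l+1})\big)$, and hence

$$2D_{l+1}\le D_l+C\big(\Psi(\Delta_l)-\Psi(\Delta_{l+1})\big).$$

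Summation gives $\sum_{l'>l}D_{l'}\le D_l+C\Psi(\Delta_l)$, which proves finite length.

For the rates, put $\vartheta=\max\{\theta,\frac12\}$. The last bound gives $\|x^k-x^*\|\le C\Delta_{l-1}^{1-\vartheta}$ for $k\ge lT$. By (3.6), $\Delta_l^{2\vartheta}\le C(\Delta_{l-1}-\Delta_l)$.

If $\vartheta=\frac12$, then $\Delta_l$ decays geometrically. If $\vartheta>\frac12$, the cases $\Delta_{l-1}\le2\Delta_l$ and $\Delta_{l-1}>2\Delta_l$ both give $\Delta_l^{1-2\vartheta}-\Delta_{l-1}^{1-2\vartheta}\ge1/C$. Thus $\Delta_l=O(l^{-1/(2\vartheta-1)})$. $\square$

## 4. $\ell_p$ regularization problem

Let $0<p<1$ and $F_p(x)=f(x)+\lambda\sum_j|x_j|^p$. The BPIREe-$\ell_p$ algorithm of [16] is Algorithm 1 with $g=|\cdot|$ and

$$w_j^{k-1}=\lambda p\big(|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\big)^{p-1}.$$

The smoothing parameters start positive. We apply their update to the selected block. If $j\in s_{i_k}$ and $x_j^k\ne0$, then $0<\varepsilon_j^k\le\sqrt\mu\,\varepsilon_j^{k-1}$, where $\mu\in(0,1)$ is fixed. Otherwise $\varepsilon_j^k=\varepsilon_j^{k-1}$.

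**Theorem 4.1.** *Let $\nabla f$ be locally Lipschitz, let $F_p$ be coercive, and let Assumptions 2 and 3 hold with $\bar\beta<\beta_*(a,\nu)$. Then the conclusions of Theorem 3.3 hold for BPIREe-$\ell_p$, with $F_p$ in place of $F$.*

*Proof.* Define $E_k$ using $f(x^k)+\lambda\sum_j(|x_j^k|+(\varepsilon_j^k)^2)^p$. The proof of Lemma 3.1 used only concavity and monotonicity of $h$, and reducing $\varepsilon$ reduces $E_k$. So (3.4) holds and the iterates are bounded.

We identify the support as in [10]. If an update gives $x_j^k\ne0$, optimality bounds $w_j^{k-1}$ from above. Hence $|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\ge c_0$ for a fixed $c_0>0$.

Let $I$ be the set of coordinates for which this happens infinitely often. For $j\notin I$, eventually $x_j^k=0$ and $\varepsilon_j^k$ is constant. For $j\in I$, we have $\varepsilon_j^k\to0$. A late value with $|x_j^k|<c_0/2$ would then be followed only by zeros, which is impossible. So $|x_j^k|\ge c_0/2$ for all large $k$.

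Put $\zeta_l=\sum_{j\in I}(\varepsilon_j^{(l-1)T})^2$. In a late window, each term of this sum is multiplied by at most $\mu$. The resulting decrease of $E_k$ gives $\zeta_l\le CD_l^2$.

In that window, the weights on $I$ differ from $\lambda p|x_j|^{p-1}$ by $O(\zeta_l)$. The smoothed objective exceeds $F_p+C_0$ by $O(\zeta_l)$, where the constant $C_0$ comes from the coordinates outside $I$. Those coordinates contribute nothing to $\operatorname{dist}(0,\partial F_p)$, since the subdifferential of $|\cdot|^p$ at $0$ is $\mathbb R$.

Thus (3.5) holds for large $l$ with $F_p+C_0$ in place of $F$, and the proof of Theorem 3.3 applies. $\square$

## 5. Examples above the Threshold

Fix $L>0$, $a\in(0,2)$, $\nu\in[0,1]$ and $\beta\in(\beta_*,1]$. Use the cyclic order with $\alpha_k=\alpha=a/L$ and $\beta_k=\beta$. Put $\kappa=L/2$.

Call a $C^2$ function *admissible* if its Hessian is bounded and the eigenvalues of all its diagonal Hessian blocks stay in one compact subset of $(-\nu L,L)$.

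A *flat cycle* of $f_0$ is a nonconstant periodic orbit $(Y^k)_{k\in\mathbb Z}$ of the iteration without a penalty that has two properties:

- $f_0(Y^k)$ is constant;
- the extrapolated points $\hat Y^k$ of one period are pairwise distinct and differ from all the iterates.

It is *stable* if the derivative of the period map, acting on the current and previous values of all blocks, has spectral radius below $1$.

The first lemma reduces our task to finding flat cycles. It supplies the penalty and the start from rest.

**Lemma 5.1.** *Suppose an admissible $f_0$ has a flat cycle. Let $\lambda>0$ and $g=|\cdot|$. Let $h:\mathbb R_+\to\mathbb R_+$ be continuous and concave, and $C^2$ with $h'>0$ on $(0,\infty)$. If $h'(0)=+\infty$, interpret (3.1) as keeping zero coordinates at zero.*

*After adding one coordinate to each block, there are an admissible semialgebraic loss $f$ and a point $x^0$ such that:*

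1. *$F$ is coercive and $F(x^k)\le F(x^{k-1})$ for all $k\ge1$;*
2. *$(x^k)_{k\ge m}$ is periodic and nonconstant, and contains no stationary point.*

*On this cycle the added coordinates are zero and the others are positive. If the flat cycle is stable, the new cycle is stable in the positive coordinates and attracts all orbits starting near $x^0$.*

The proof is in the Appendix.

Next we place cycles on polygons. Take $m\ge2$ planar blocks $y_1,\dots,y_m$, a radius $R>0$, and an angle $\omega\in(0,\pi)$ that is a rational multiple of $\pi$. Put

$$\zeta=\exp(\mathrm i\omega/m),\qquad z_k=R\zeta^k .$$

Let $Y^0=(z_{1-m},\dots,z_0)$, and let iteration $k$ replace $z_{k-m}$ by $z_k$. Then $Y^{k+1}=SY^k$, where $S$ is the orthogonal map

$$S(y_1,\dots,y_m)=\zeta\,(y_m,y_1,\dots,y_{m-1}).$$

At iteration $1$, the step is $d=z_1-z_{1-m}$ and the previous step of that block is $d^-=\exp(-\mathrm i\omega)d$. Define

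$$\Omega(G)=\alpha\big[G(Y^1)-G(Y^0)-\langle\nabla_1G(\hat Y^1),d\rangle\big]-\langle d-\beta d^-,d\rangle .$$

**Lemma 5.2.** *Let $G$ be admissible, with $G\circ S=G$ and $\Omega(G)>0$. Then there are $\tau\in(0,1)$ and $\gamma\in\mathbb R$ such that $(Y^k)$ is a flat cycle of the admissible function*

$$f_0(y)=\tau G(y)+(1-\tau)\frac\kappa2\|y\|^2+\gamma\sum_{i<i'}\langle y_i,y_{i'}\rangle .$$

*Proof.* The last term has zero diagonal Hessian blocks, so $f_0$ is admissible. Also $f_0\circ S=f_0$. Hence $f_0$ is constant on the orbit, and we only need to verify the first step:

$$\alpha\nabla_1f_0(\hat Y^1)=\beta d^--d .\tag{5.1}$$

The last term of $f_0$ contributes $\gamma\sum_{k=2-m}^0z_k$ to this gradient. The sum is a positive multiple of $z_{1-m}+z_1$, so it is nonzero and orthogonal to $d$. Moreover,

$$\Omega\Big(\frac\kappa2\|\cdot\|^2\Big)=-\Big[\Big(1-\frac a2\Big)(1-\beta\cos\omega)+\frac a4\Big]|d|^2<0 .$$

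Since $\Omega$ is affine, some $\tau\in(0,1)$ gives $\Omega(f_0)=0$ for every $\gamma$. This is the component of (5.1) along $d$. Choose $\gamma$ to satisfy the orthogonal component.

Finally, the extrapolated block of $\hat Y^k$ is a fixed complex multiple of $z_k$. Its modulus is $R|1+\beta-\beta\exp(-\mathrm i\omega)|>R$. This gives the required distinctness. $\square$

**Example 5.1 ($a\le1$: two blocks).** Here $\beta>\beta_*$ is equivalent to

$$\frac L2(1-\beta)^2+\frac{\nu L}2\beta^2>\frac{1-\beta}\alpha .$$

Approximate the function equal to $-\nu L$ on $(0,\beta)$ and to $L$ on $(\beta,1)$. We obtain a continuous $1$-periodic function $c$, with values in $(-\nu L,L)$, such that

$$J:=\int_\beta^1(1-t)c(t)\,dt-\int_0^\beta tc(t)\,dt>\frac{1-\beta}\alpha .$$

Let $M=\int_0^1c$, and let $\psi$ be $1$-periodic with $\psi''=c-M$. Integration by parts gives $J=M(\frac12-\beta)-\psi'(\beta)$.

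Take $m=2$, $\omega=2\pi/N$ and $R=N/(2\pi)$, with $N$ a large integer. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Define

$$\phi(y)=\frac M2|y|^2+\chi\Big(\frac{|y|-R}{\sqrt R}\Big)\psi(R\arg y),\qquad G(y_1,y_2)=\phi(\zeta^{-1}y_1)+\phi(y_2).$$

The function $\phi$ is invariant under rotation by $\omega$, so $G\circ S=G$. In the polar frame,

$$\nabla^2\phi=\operatorname{diag}\big(M,\ (1-\chi)M+\chi c\big)+O(R^{-1/2})$$

uniformly. Hence $G$ is admissible for large $N$.

After a rotation, the first step goes from $R$ to $R\exp(\mathrm i\omega)$. Its extrapolated point $\hat y$ satisfies $|\hat y|-R\to0$ and $R\arg\hat y\to\beta$ as $N\to\infty$. Also $|d|\to1$ and $\langle d,d^-\rangle\to1$. Therefore

$$\Omega(G)\to\alpha\big[M(\tfrac12-\beta)-\psi'(\beta)\big]-(1-\beta)=\alpha J-(1-\beta)>0 .$$

Lemma 5.2 gives a flat cycle of a function

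$$f_0=\phi_1(y_1)+\phi_2(y_2)+\gamma\langle y_1,y_2\rangle .$$

We now make this cycle stable. Equation (5.1) gives $\big(\tau M+(1-\tau)\kappa+\gamma\big)z_0=O(1)$. Since $|z_0|=R$ and $\max\{|M|,\kappa\}<L$, we have $|\gamma|<L$ for large $N$. Choose $\kappa'\in(|\gamma|,L)$.

Near each extrapolated point of block $i$, use Lemma 2.3 to replace $\phi_i$ by the quadratic with the same value and gradient there and with Hessian $\kappa'I$. The modified discs can be disjoint and avoid the iterates. Admissibility and the flat cycle are preserved.

The linearized iteration is now the unpenalized algorithm applied to the positive definite form

$$Q(y)=\frac{\kappa'}2\|y\|^2+\gamma\langle y_1,y_2\rangle .$$

Put $K=\alpha^{-1}-\kappa'>0$. A step $d$ that follows a step $d^-$ of the same block changes $Q$ by

$$-\Big(K+\frac{\kappa'}2\Big)|d|^2+\beta K\langle d,d^-\rangle\le\frac K2\big(|d^-|^2-|d|^2\big)-\frac{\kappa'}2|d|^2 .$$

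Summing shows that the steps tend to zero. Then $\nabla Q$ tends to zero along the orbit, and so does the orbit. This holds for every initial state, so the spectral radius is below $1$.

**Example 5.2 ($1<a\le a_\nu$: many blocks).** In this range we use a quadratic in the moving block, whose axes rotate with the cycle. The mean of all the blocks will set the direction of these axes.

We first choose the angle and the quadratic. For the moment normalize $|d|=1$, and put $q=d/2-\beta d^-$. As $\omega$ runs through $(0,\pi)$, $|q|$ runs through $(|\beta-\frac12|,\beta+\frac12)$. The condition $1<a\le a_\nu$ gives

$$0<\frac r{2\sigma}-\frac12=\frac{a-1}{2\sigma}\le\beta_*<\beta .$$

So we can choose $\omega$ with $|q|=r/(2\sigma)$.

Let $P$ be the reflection taking $q/|q|$ to $d$, and put $\alpha H=(1-\sigma)I+rP$. The eigenvalues of $H$ are $L$ and $-\nu L$. Since $\langle q,d\rangle=|q|^2+\frac14-\beta^2$,

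$$\alpha\langle Hq,d\rangle-\langle d-\beta d^-,d\rangle=-\frac12-\sigma\langle q,d\rangle+r|q|=\sigma(\beta^2-\beta_*^2)>0 .\tag{5.2}$$

The left side remains positive under a small perturbation. We may therefore assume that $\omega/\pi$ is rational and that the eigenvalues of $H$ lie in $(-\nu L,L)$. By scaling and rotating, we may take $d=1-\exp(-\mathrm i\omega)$ in (5.2). This is the limit of the first step as $m\to\infty$ with $R=1$.

By Lemma 2.3, there is a compactly supported $\phi_0\in C^2(\mathbb C)$ such that $\frac\kappa2|y|^2+\phi_0(y)$ is admissible and equals $\frac12\langle Hy,y\rangle$ for $|y|\le4$. Put

$$u_0=\int_{-1}^0\exp(\mathrm i\omega t)\,dt\ne0 .$$

Choose a smooth $\chi$, compactly supported in $(0,\infty)$, with $0\le\chi\le1$ and $\chi(|u_0|)=1$. Define

$$\Phi(y,u)=\chi(|u|)\,\phi_0\big(\exp(\mathrm i\arg u_0-\mathrm i\arg u)\,y\big),$$

$$G(y_1,\dots,y_m)=\frac\kappa2\sum_i|y_i|^2+\sum_i\Phi(y_i,\bar y),\qquad\bar y=\frac1m\sum_iy_i .$$

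The function $\Phi$ is $C^2$, compactly supported and independent of $m$. The function $G$ is invariant under permutations and simultaneous rotations, so $G\circ S=G$. Uniformly on the whole space,

$$\nabla^2_{ii}G=\kappa I+\Phi_{yy}+\frac1m(\Phi_{yu}+\Phi_{uy})+\frac1{m^2}\sum_{i'}\Phi_{uu}(y_{i'},\bar y)=\kappa I+\Phi_{yy}(y_i,\bar y)+O(1/m).$$

Up to a rotation, $\kappa I+\Phi_{yy}$ is a convex combination of $\kappa I$ and $\kappa I+\nabla^2\phi_0$. Hence $G$ is admissible for large $m$.

On the triangle with vertices $Y^0,\hat Y^1,Y^1$, we have $|y_1|\le3$ and $\bar y=u_0+O(1/m)$. So $\nabla^2_{11}G\to H$ uniformly there. By Taylor's formula, $\Omega(G)$ tends to the left side of (5.2). Lemma 5.2 gives a flat cycle for large $m$.

**Example 5.3 ($a>a_\nu$: one block).** Put

$$\kappa'=\frac{2(1+\beta)}{\alpha(1+2\beta)} .$$

The condition $\beta>\beta_*$ gives $\kappa'<L$. Since $(1-\alpha\kappa')(1+2\beta)=-1$, the sequence $(-1)^k$ is a flat cycle of $f_0(y)=\kappa'y^2/2$ on $\mathbb R$.

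Applying Lemma 5.1 to the three examples proves the main lower bound.

**Theorem 5.3.** *Let $L,\lambda>0$, $a\in(0,2)$, $\nu\in[0,1]$ and $\beta\in(\beta_*(a,\nu),1]$. Let $g=|\cdot|$, and let $h$ satisfy Assumption 1 and be $C^2$ on $(0,\infty)$.*

*There are a block partition, a semialgebraic $C^2$ loss $f$ and an initial point with the following properties. The Hessian of $f$ is bounded, its block curvature lies in $[-\nu L,L]$ everywhere, and $F$ is coercive. Algorithm 1, with cyclic order, $\alpha_k=a/L$ and $\beta_k=\beta$, never increases $F$. After one sweep it follows a nonconstant periodic orbit that contains no stationary point. Moreover:*

1. *if $a\le1$, two blocks of size $3$ suffice, and the orbit attracts an open set of initial points;*
2. *if $1<a\le a_\nu$, the blocks have size $3$, and their number depends on $(a,\nu,\beta)$;*
3. *if $a>a_\nu$, one block of size $2$ suffices.*

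**Remark 2.** The KL property holds at the limit points because they are nonstationary. So these orbits satisfy every hypothesis of Theorem 3.3 except the bound on $\bar\beta$. They also satisfy the monotonicity assumption of [16]. A safeguard that repeats a step when the objective increases is never triggered. Monotonicity is asserted for the constructed initial point; for nearby points in item 1 we assert only attraction.

**Corollary 5.4.** *Let $0<p<1$, $L,\lambda>0$, $\nu\in[0,1]$, $0<a\le1$ and $\beta\in(\beta_*(a,\nu),1]$. There is an admissible semialgebraic loss on $\mathbb R^6$, with two blocks and coercive $F_p$, that has the following property. For an open set of $x^0$ and all sufficiently small $\varepsilon^0>0$, cyclic BPIREe-$\ell_p$ with $\alpha_k=a/L$ and $\beta_k=\beta$ approaches a nonconstant periodic orbit containing no stationary point of $F_p$.*

*Proof.* Apply Lemma 5.1 to Example 5.1 with $h(t)=t^p$. For small $\varepsilon^0$, the weights of the added coordinates are still at least $\lambda h'(1)$. As in the Appendix, these coordinates become zero and stay zero while the orbit remains near the cycle.

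The other coordinates are positive near the cycle. Smoothing changes their weights by $O(\|\varepsilon^0\|^2)$ uniformly, and this change tends to zero by the update rule. In a suitable norm, the period map is a contraction near the cycle. The perturbed orbit therefore stays near the cycle and approaches it. $\square$

## 6. Conclusions

In the worst case over block partitions, $\beta_*(a,\nu)$ is the exact limit for extrapolation in BPIREe. Requiring a nonincreasing objective is unnecessary below this limit and does not prevent cycling above it. For the parameters of Zhang and Yang, the constant $1/6$ can be replaced by $(\sqrt7-1)/2$ and by nothing larger.

We have not decided the boundary case $\beta=\beta_*$, the threshold for scalar blocks, or the threshold for a fixed number of blocks on the middle arc. The experiments in [16] use a convex loss and parameters of FISTA type. When such parameters tend to $1=\beta_*(a,0)$ with $a\le1$, they fall under the boundary case.

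## Appendix: Proof of Lemma 5.1

The added coordinates supply the initial push. The penalty then sets them to zero.

**Step 1: the start from rest.** Add a coordinate $v_i$ to block $i$, and write $Z=(y,v)$. For a large number $\Lambda$, define the intended iterates

$$Z^k=(Y^k,v^k),\qquad v_i^k=\begin{cases}\Lambda,&k<i,\\0,&k\ge i,\end{cases}\qquad k\ge0 .$$

Their extrapolated points are as follows:

- $\hat Z^k=Z^{k-1}$ for $k\le m$;
- $\hat Z^k=(\hat Y^k,-\beta\Lambda e_{k-m})$ for $m<k\le2m$, where $e_i$ is the $i$th unit vector;
- $\hat Z^k=(\hat Y^k,0)$ for $k>2m$.

The function $f_0(y)+\frac\kappa2\|v\|^2$ produces the intended $y$-steps for $k>m$. For $k\le m$, its gradient at $Z^{k-1}$ needs a correction $\xi_k$ in the $y$-coordinates of block $k$. This correction does not depend on $\Lambda$. Add the terms

$$\chi\Big(\frac{Z-Z^{k-1}}\Lambda\Big)\langle\xi_k,Z-Z^{k-1}\rangle,\qquad k=1,\dots,m,$$

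where $\chi$ is smooth, equals $1$ near $0$, and is supported in the ball of radius $1/2$.

The centers are at distance at least $\Lambda$ from one another. They are also at distance at least $\Lambda$ from the half-space $\{v_m\le0\}$, which contains all the remaining points. The added Hessians are $O(1/\Lambda)$. So for large $\Lambda$ the resulting function is admissible and produces all the intended $y$-steps.

Fix this $\Lambda$. The set $\mathcal Z$ of all points $Z^k$ and $\hat Z^k$ is finite. By Lemma 2.3, we can make the function equal to $\frac\kappa2\|Z\|^2$ far away, keeping it admissible and unchanged near $\mathcal Z$. Call the result $f_1$.

**Step 2: semialgebraic interpolation.** We claim that for each $\eta>0$ there is $\delta>0$ with the following property. Any values and gradients on $\mathcal Z$ within $\delta$ of those of $f_1$ are attained by a semialgebraic $C^2$ function $f_2$ such that $f_2-f_1$ is compactly supported and has $C^2$ norm at most $\eta$.

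To see this, fix a compactly supported semialgebraic $C^2$ function $\chi_1$. Take it equal to $1$ on an open ball containing $\mathcal Z$ and the support of $f_1-\frac\kappa2\|\cdot\|^2$. Put

$$f_2=\frac\kappa2\|\cdot\|^2+\chi_1(P_1+P_2).$$

Here the polynomial $P_1$ approximates $f_1-\frac\kappa2\|\cdot\|^2$ in $C^2$ on the support of $\chi_1$. The polynomial $P_2$ corrects the remaining errors in the values and gradients on $\mathcal Z$. It is obtained from a fixed linear Hermite interpolation operator, so it is small when those errors are small. This proves the claim.

Fix $\eta$ small enough that $f_2$ is admissible.

**Step 3: the penalty.** For $b,\epsilon>0$, use the variables $x=(b\mathbf1+\epsilon y,\epsilon v)$ and the loss

$$f(x)=\epsilon^2f_2(y,v)-\lambda h'(b)\,\epsilon\sum_jy_j .$$

This loss is admissible and semialgebraic. Outside a ball it is a positive definite quadratic plus an affine function, so $F$ is coercive. Put

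$$\varrho(t)=\lambda\epsilon^{-2}\big(h(b+\epsilon t)-h(b)-\epsilon h'(b)t\big).$$

As long as the coordinates $b+\epsilon y_j$ are positive, we have

$$F(x)=\epsilon^2\Big(f_2(y,v)+\sum_j\varrho(y_j)\Big)+\lambda\sum_ih(\epsilon|v_i|)+\text{const},\tag{A.1}$$

and (3.1) updates a selected coordinate by

$$y_j^k=\hat y_j^k-\alpha\big(\partial_jf_2(\hat Z^k)+\varrho'(y_j^{k-1})\big).\tag{A.2}$$

Since $h'$ is positive and nonincreasing, $\inf_{b>0}|h''(b)|=0$. As $\epsilon\to0$, $\varrho$ tends to $\frac\lambda2h''(b)t^2$ in $C^2$ on compact intervals. Choosing first $b$ and then $\epsilon$, we can therefore make $\varrho$ as small as we like on the relevant interval. By Step 2, we may then prescribe:

- $\partial_jf_2(\hat Z^k)=\partial_jf_1(\hat Z^k)-\varrho'(y_j^{k-1})$ for the selected $y$-coordinates, for all $k\ge1$;
- $f_2(Z^k)=f_1(Z^k)-\sum_j\varrho(y_j^k)$ for $k\ge m$;
- a gradient at each $Z^k$ with $k\ge m$ such that $\nabla_yf_2(Z^k)+(\varrho'(y_j^k))_j\ne0$.

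The distinctness condition in the definition of a flat cycle makes these prescriptions consistent. The first gives the intended $y$-steps, by (A.2). The second makes $F$ constant on the cycle, by (A.1). The third makes every point of the cycle nonstationary.

An added coordinate is updated by soft thresholding a number of size $O(\epsilon)$. For small $\epsilon$, the threshold is at least $\alpha\lambda h'(1)$, so the result is zero. The orbit is therefore the intended one.

In each of the first $m$ iterations, (A.1) shows that $F$ decreases by at least $\lambda h'(1)\epsilon\Lambda-O(\epsilon^2)>0$. This proves items 1 and 2.

**Step 4: stability.** Near the cycle, the added coordinates stay zero, and (A.2) defines a $C^1$ map. Its derivative is arbitrarily close to that of the original flat cycle when $\eta$ and $\varrho''$ are small. A spectral radius below $1$ therefore persists.

The first two sweeps depend continuously on $x^0$, and they set the added coordinates to zero for all nearby initial points. Hence every orbit starting near $x^0$ enters the basin of the cycle. $\square$
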